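# One Report to Spare: The Limits of Learning to Lead with Short Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhong and Yang showed that a principal can learn a coordination mechanism with $\tilde O(\sqrt T)$ regret when the agent has finitely many types and there is one report for each type. We determine how far this guarantee extends when types outnumber reports. The principal has $d\ge4$ actions, accepts $M$ different reports, and competes with the best mechanism that uses $m\ge2$ reports. The agent's normalized reward vector has a bounded density. For fixed $d,m$ and every $M>m$, the minimax regret is
$$\tilde\Theta\big(\sqrt T+T\,(MT)^{-1/(d-1)}\big).$$
Square-root regret therefore requires about $T^{(d-3)/2}$ reports, even if the optimal mechanism needs only two. The lower bound holds against a myopic agent whose type distribution and rewards are known. The upper bound holds against a strategic, discounting agent and works with a single spare report. That report is necessary: when $M=m$, the regret is $\Omega(T^{1-1/d})$.

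## 1 Introduction

In the generalized principal-agent model [Mye82], a principal commits to a menu of lotteries over her actions. A privately informed agent selects a lottery by sending a report, and then takes a hidden action. Wu, Zhong and Yang [WZY25] study the repeated game in which the principal knows neither party's rewards and the agent discounts the future. They obtain $\tilde O(\sqrt T)$ regret, and credit the reports for the improvement over the nearly linear regret of online contract design.

Their protocol has as many reports as types. This is the right number for implementing a known mechanism, but it is unavailable when the type space is very large or continuous. They leave continuous types open. In that setting it is natural to compete with the best menu of a fixed length $m$. Such a menu has fewer than $md$ parameters, so one might expect $\sqrt T$ regret to survive. Three obstacles arise.

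(i) *Coarse observations.* A report reveals only which of $M$ convex cells contains the type.

(ii) *Costly experiments.* The sector test of [WZY25] replaces the current menu. With finitely many types this cost is incurred in few rounds, but with a continuum the testing never ends.

(iii) *Limited free experiments.* A spare report allows one row to be split into two almost identical rows at negligible cost. This makes only one linear cut, which cannot isolate a small region inside a cell.

This leads to the following question.

> *How many reports does the principal need in order to learn a short menu, and what is each additional report worth?*

We answer it up to logarithmic factors for every $M>m$.

| Number of reports | Minimax regret | Rate for $d=4$ |
|---|---|---|
| $M=m$ | $\Omega(T^{1-1/d})$ | at least $T^{3/4}$ |
| $M=m+1$, or any larger constant | $\tilde\Theta(T^{1-1/(d-1)})$ | $T^{2/3}$ |
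| $m<M\le T^{(d-3)/2}$ | $\tilde\Theta(T(MT)^{-1/(d-1)})$ | $T^{2/3}M^{-1/3}$ |
| $M\ge T^{(d-3)/2}$ | $\tilde\Theta(\sqrt T)$ | $\sqrt T$ |

Thus a bounded number of reports does not remove the curse of dimensionality. The first spare report improves the exponent, and no further constant number of reports improves it again.

The lower bound hides the principal's gain in a thin oscillating ridge of types, which is almost orthogonal to the cells of any given menu. The main ingredient of the upper bound is the *Laplace test*. It randomizes the spare row so that a type selects it with probability exponential in a linear form. Signed sums of these exponentials are smooth bumps, whose estimates can be shared among many menus.

### 1.1 Related works

**Learning with menus.** Besides [WZY25], the closest work is by Dai, Lin and Slivkins [DLS26]. They show that in dynamic pricing, menus of size two achieve the same rates as infinite menus. In our multidimensional problem one extra option also helps, but a polynomial gap to unrestricted menus remains. Han, Albert and Xu [HAX24] and Zuo [Zuo26] use menus to learn a fixed agent. Balcan and Beyhaghi [BB23] give regret upper bounds for bounded-length menus of priced lotteries. We know of no earlier tight tradeoff between regret and the number of reports for multidimensional types.

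**Contracts and Stackelberg games.** For single contracts with $n$ outcomes, Zhu et al. [ZBY+23] proved dimension-dependent bounds, and Ai, Simchi-Levi and Zhong [ASZ26] found the exponent $n/(n+1)$. These results concern a protocol without reports. Bollini et al. [BBC+26] study Stackelberg games with finitely many unknown follower types.

**Techniques.** Delaying feedback to make an agent nearly myopic follows [GJM19, HLNW22, WZY25]. Our lower bound combines the Plancherel identity for ridge functions [Can99] with the averaging used for communication-constrained inference [ACT20]. It nests perturbations as in [Kle04]. Lemma 3.3 uses the rigidity of triangles, familiar from indecomposable polytopes and their use in screening [LN24]. The upper bound uses barycentric spanners [AK08], Whitney decompositions, and policy elimination [DHK+11].

### 1.2 Notation

Put $k=d-2\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^d$, with vertices $e_1,\dots,e_d$. Let $H=\mathbf 1^\perp\cong\mathbb R^{k+1}$, let $S$ be its unit sphere, and let $\sigma$ be the uniform distribution on $S$. We write $|\cdot|$ for Euclidean norm, volume or cardinality.

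Constants $c,C>0$ may depend on $d,m$ and on the parameters $L,\kappa,\bar\gamma$ below, but never on $T$ or $M$. We assume that $T$ exceeds such a constant. The notations $\tilde O$ and $\tilde\Theta$ hide a factor $C(\log T)^C$.

### 1.3 Roadmap

Section 2 formulates the problem. Section 3 states the main theorem and constructs the hard instances. Section 4 gives the matching algorithm, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 Generalized principal-agent model with $M$ reports

The agent's type $\theta$ is drawn from a distribution $f$ on a measurable space $\Theta$. The principal announces a *menu* $\Pi=(\Pi_1,\dots,\Pi_M)\in\Delta^M$. Shorter menus are padded by repeating a row. The agent reports an index $j$, and the principal plays $x\sim\Pi_j$. The agent then takes a hidden action $a$ from a finite set, and an outcome $o\sim F_{\theta,x,a}$ is drawn. The principal receives $U(\theta,x,a,o)\in[0,1]$ and the agent receives $V(\theta,x,a,o)\in[-1,1]$.

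Let $u_\theta,v_\theta\in\mathbb R^d$ list the expected rewards of the principal and the agent for each $x$, when the agent takes his best action. Let $\bar v_\theta\in S$ be the normalized projection of $v_\theta$ onto $H$.

**Assumption 2.1.** There are $\kappa>0$ and $L\ge1$ such that:

1. the projection of every $v_\theta$ onto $H$ has norm at least $\kappa$;
2. for every $(\theta,x)$, the agent's best action beats each other action by at least $\kappa$;
3. the law of $\bar v_\theta$ has density at most $L$ with respect to $\sigma$.

The first two conditions are uniform versions of assumptions in [WZY25]. The third replaces finiteness of $\Theta$. It implies
$$\mathbb P(|\langle \bar v_\theta,n\rangle|\le t)\le Ct/|n|\qquad(n\in H\setminus\{0\}).\tag{2.1}$$

Write $\Pi(v)$ for the row that maximizes $\langle v,\Pi_j\rangle$, with ties going to the smallest index. The value of a menu is
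$$J(\Pi)=\mathbb E\langle u_\theta,\Pi(\bar v_\theta)\rangle.$$
When the rows are distinct, the *cell* of row $j$ is
$$\mathcal C_j=\{v\in S:\langle v,\Pi_j-\Pi_i\rangle>0\text{ for all }i\ne j\}.$$

### 2.2 The online setting

The game lasts $T$ rounds, with independent types. The principal knows $T$ and the constants above, and commits to an algorithm. She observes the reports, her own actions, the outcomes and her own rewards $U_t$.

The agent knows the instance and the algorithm. At each decision he maximizes his expected $\gamma$-discounted reward, for an unknown $\gamma\in[0,\bar\gamma]$, where $\bar\gamma<1$. The *myopic* agent has $\gamma=0$ and breaks ties by the smallest index.

### 2.3 Strategic regret and benchmark

Let $u_m=\sup_{\Pi\in\Delta^m}J(\Pi)$. The unrestricted value $u_*=\sup_m u_m$ corresponds to the benchmark of [WZY25]. For $2\le m\le M$, define
$$\mathrm{Regret}(T)=Tu_m-\mathbb E\sum_{t=1}^TU_t .$$
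Let $\mathfrak R(T;m,M)$ be the infimum over algorithms of the worst regret over instances satisfying Assumption 2.1, discount factors in $[0,\bar\gamma]$, and optimal agent strategies.

## 3 Hard instances and regret lower bound

**Theorem 3.1.** Fix $d\ge4$, $m\ge2$ and $\bar\gamma\in[0,1)$. Let $L$ be sufficiently large and $\kappa$ sufficiently small in terms of $(d,m)$. Then, uniformly over $M\ge m+1$,
$$c\Big(\sqrt T+\frac{T}{(MT)^{1/(d-1)}}\Big)\le\mathfrak R(T;m,M)\le\tilde O\Big(\sqrt T+\frac{T}{(MT)^{1/(d-1)}}\Big).$$
Moreover, $\mathfrak R(T;m,m)\ge cT^{1-1/d}$.

*Proof.* Theorems 3.2 and 4.1 below give everything except the lower bound $c\sqrt T$. For that bound, let the principal's rewards be Bernoulli and independent of the type. Her algorithm and the myopic agent together form a $d$-armed bandit policy. Every such policy has expected regret at least $c\sqrt T$ on some Bernoulli instance [ACFS02]. ∎

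In the rest of this section the agent is myopic and has one action. A type is a vector $v\in[-2,2]^d$, and he receives $v_x/2$ from action $x$. The outcome is the principal's reward, a Bernoulli variable with mean $u_v(x)\in[1/4,3/4]$.

### 3.1 Reformulating the principal's reward as a potential

The *core types* are
$$v(y,s)=(y,1,-1,s),\qquad y\in\mathbb R^{k-1},\quad (y,s)\text{ uniform on }K=[-\tfrac12,\tfrac12]^k.$$
Put $Y=[-\frac14,\frac14]^{k-1}$ and $B=[-\frac14,\frac14]^k$. For $z=(a,b)\in Z_0=[\frac1{8k},\frac1{4k}]^k$, with $b$ scalar, define
$$\lambda_z=\Big(a,\ \frac{1-\|a\|_1+b}2,\ \frac{1-\|a\|_1-b}2,\ 0\Big)\in\Delta,\qquad \tau_z(y)=\langle a,y\rangle+b.$$
A core type prefers $e_d$ to $\lambda_z$ exactly when $s>\tau_z(y)$. On $Y$ we have $|\tau_z|\le5/32$.

A *potential* is a measurable function $\Psi$ on $K$ that vanishes outside $B$ and is $\frac14$-Lipschitz in $s$. It specifies the mean reward $\frac12-\partial_s\Psi(y,s)$ for action $d$, and $\frac12$ for every other action. The principal's expected reward from core types is then $\frac12+\Gamma_\Psi(\Pi)$, where
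$$\Gamma_\Psi(\Pi)=-\int_K\partial_s\Psi(y,s)\,\Pi(v(y,s))_d\,dy\,ds.$$

A *plateau* of $\Psi$ is a pair $(Z,\rho)$, with $Z\subseteq Z_0$ a cube of positive volume and $0<\rho\le1/16$, such that
$$\Psi(y,s)=\sup\Psi\quad\text{whenever } y\in Y,\ z\in Z,\ |s-\tau_z(y)|\le\rho.$$
The zero potential has the plateau $(Z_0,1/16)$.

**Lemma 3.1.** Every menu, of any length, satisfies $\Gamma_\Psi(\Pi)\le|Y|\sup\Psi$ and $|\Gamma_\Psi(\Pi)|\le|Y|\sup|\Psi|$. If $(Z,\rho)$ is a plateau, then $(e_d,\lambda_z)$ attains the first bound for every $z\in Z$.

*Proof.* See Appendix A.1.

### 3.2 Ridges that reports cannot detect

Fix a smooth function $\Phi$ supported in $[-1,1]$ with the following properties:

- $\Phi$ is constant and positive on an interval $[-2c_0,2c_0]$;
- $|\Phi|\le\Phi(0)$ and $|\Phi'|\le\frac14$;
- the moments of $\Phi$ of orders $0,\dots,k$ vanish.

To construct it, take a sufficiently narrow flat-topped bump, cancel its small moments by a function supported in $[\frac12,1]$, and multiply by a small constant.

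For $z\in Z_0$ and $h\le1/16$, define the *ridge*
$$\Psi_{z,h}(y,s)=\mathbf 1_Y(y)\,h\,\Phi\big((s-\tau_z(y))/h\big).$$
For a bounded function $F$ on $K$ and any $z\in\mathbb R^k$, put
$$R_{z,h}(F)=\int_KF(y,s)\,\Phi'\big((s-\tau_z(y))/h\big)\,dy\,ds.$$

**Lemma 3.2.** We have $\int_{\mathbb R^k}R_{z,h}(F)^2\,dz\le Ch^{k+1}\|F\|_2^2$. If $F$ is the indicator of a convex set, the integral is also at most $Ch^{k+2}$.

*Proof.* See Appendix A.2.

The first bound limits the information carried by any one report. The second is stronger when the set of types sending that report has large volume.

### 3.3 Keeping every row busy

When $M=m$, we add types that make it expensive to use rows for experiments.

**Lemma 3.3.** Let $m\ge3$. There are a distribution of *anchor types* satisfying Assumption 2.1, mean rewards for the principal on these types, a set $\mathcal R\ni e_d$ of $m-1$ lotteries, and $c_1>0$, such that:

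1. For every $z\in Z_0$, the menu $\mathcal R\cup\{\lambda_z\}$ maximizes the expected reward from anchor types over menus of all lengths. Every core type strictly prefers $e_d$ to the other members of $\mathcal R$.
2. If an $m$-row menu is within $c_1$ of this maximum, then core types choose at most two of its rows.

*Proof.* See Appendix A.3.

### 3.4 Regret lower bound

We treat two cases together.

- **Case A.** The number $M\ge m$ is arbitrary and may depend on $T$. All types are core types. Set $r_T=T(MT)^{-1/(d-1)}$.
- **Case B.** We have $M=m$. If $m=2$, all types are core types. If $m\ge3$, core and anchor types each have probability $\frac12$. Set $r_T=T^{1-1/d}$.

Assumption 2.1 holds in both cases. Indeed, projection onto $H$ maps the core types affinely and injectively to a compact subset of the hyperplane $\{v_{d-2}-v_{d-1}=2\}$, on which normalization is a diffeomorphism.

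Only the potential varies between instances. The principal may therefore be told the type distribution and the agent's rewards.

**Theorem 3.2.** In either case, the following statements hold for every algorithm.

1. (Fixed horizon) For every large $T$, some instance with $u_m=u_*$ has $\mathrm{Regret}(T)\ge cr_T$.
2. (Fixed instance) For every positive sequence $\alpha_T\to0$, a single instance with $u_m=u_*$ has $\mathrm{Regret}(T)\ge\alpha_Tr_T$ for infinitely many $T$.
3. (Finite types) For every large $T$ and every $N\ge T^3$, some instance with $N$ equally likely types has $\mathrm{Regret}(T)\ge cr_T-1$. Its normalized reward vectors are distinct, and no two are antipodal.

In Case A, the instances in parts 1 and 2 satisfy $u_2=u_*$.

*Proof.* See Appendix A.4.

For bounded $M$, part 2 rules out a $\tilde O(\sqrt T)$ guarantee even when its constant may depend arbitrarily on the instance, as it does in [WZY25, Theorem 3.3].

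**Remark 3.1.** The model of [WZY25] takes $\gamma\in(0,1)$, whereas our lower bounds use $\gamma=0$. Myopic play is within $2\gamma/(1-\gamma)$ of optimal at every decision. The bounds therefore extend to small positive $\gamma$ once the agent is allowed any positive optimization error. They also apply to every guarantee derived from approximate myopia alone, as in [WZY25, Lemma 3.1]. They do not cover schemes that rely on exact optimization by a fully informed agent with $\gamma>0$.

## 4 Algorithm pipeline and matching upper bound

### 4.1 Refinements and delay

A *candidate* is a menu with $m$ distinct rows whose entries are positive multiples of $1/T$. There are at most $T^{md}$ candidates.

A *refinement* of a candidate $\Pi$ replaces one row $\Pi_j$ by the rows $\Pi_j+T^{-4}\zeta_i$, for $i=1,\dots,r$. We require $\zeta_i\in H$, $|\zeta_i|\le1$, pairwise distances $|\zeta_i-\zeta_{i'}|\ge T^{-2}$, and $r\le\min\{M-m+1,T^d\}$.

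The *ideal response* to a refinement is generated as follows. A type $\theta$ is drawn, the action is $x\sim\Pi(\bar v_\theta)$, and the agent takes his best action. The principal sees $x$, her reward, and whether $\bar v_\theta\in\mathcal C_j$. If $\bar v_\theta\in\mathcal C_j$, she also sees $\arg\max_i\langle\zeta_i,\bar v_\theta\rangle$.

**Lemma 4.1.** Let $\ell=\lceil\log T\rceil^2$. Suppose a refinement is announced in round $t$, and the menus of rounds $t,\dots,t+\ell$ use no observations from those rounds. Conditionally on the past, the real response in round $t$ can be coupled to equal the ideal response with probability at least $1-CT^{-3}$.

*Proof.* See Appendix B.1.

Let $\mathcal E$ be a nonempty set of candidates. An *$\varepsilon$-design* for $\mathcal E$ is a random list of refinements of its members, drawn in advance, together with estimates $\hat J$ computed from the ideal responses. We require
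$$\mathbb P\big(|\hat J(\Pi)-J(\Pi)|\le\varepsilon\text{ for all }\Pi\in\mathcal E\big)\ge1-T^{-2}.$$
Below we assume $1/(2\sqrt T)\le\varepsilon\le1/2$.

### 4.2 One spare report: the Laplace test

Let $\xi=\sqrt{2E}\,g$, where $E$ is standard exponential and $g$ is an independent standard Gaussian vector in $H$. For every $v\in S$, the variable $\langle\xi,v\rangle$ has characteristic function $1/(1+t^2)$. It is therefore standard Laplace.

Suppose $w\in H$ satisfies $\langle w,v\rangle\ge0$ on $\mathcal C_j$. The *Laplace test* with parameter $w$ refines row $j$ using $\zeta_1=0$ and $\zeta_2=(\xi-w)/|\xi-w|$. In the ideal response,
$$\mathbb P(\zeta_2\text{ is selected}\mid\bar v_\theta=v)=\tfrac12\,\mathbf 1_{\mathcal C_j}(v)\,e^{-\langle w,v\rangle}.\tag{4.1}$$

**Lemma 4.2.** Every $\mathcal E$ has an $\varepsilon$-design consisting of $\tilde O(\varepsilon^{-k-1})$ Laplace tests. Each test uses $m+1$ reports.

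*Proof.* See Appendix B.2.

### 4.3 Many spare reports: the cube test

Choose orthonormal coordinates $v=(v_0,v')$ on $H$. Take $n$ cubes of side $h\le1$ from a common grid on the facet $\{1\}\times[-1,1]^k$. Suppose their radial projections to $S$ all lie in $\mathcal C_j$. Let $\mathcal P\subset\mathbb R^k$ consist of their centers and the $2k$ grid neighbors of each center.

The *cube test* refines row $j$ using the vectors $\zeta(q)=(-|q|^2/2,q)$ for $q\in\mathcal P$, scaled by a common constant to have norm at most one.

If $v_0>0$, maximizing $\langle\zeta(q),v\rangle$ selects the point $q$ nearest to $v'/v_0$. The Voronoi cell of each chosen center is exactly its cube. If $v_0<0$, a chosen center is beaten by one of any two opposite neighbors. Hence, almost surely, the test reveals which of the $n$ cubes contains $\bar v_\theta$, if any. It uses at most $m-1+(2k+1)n$ reports.

**Lemma 4.3.** If $M\ge m+2k$, every $\mathcal E$ has an $\varepsilon$-design consisting of $\tilde O(\varepsilon^{-2}+\varepsilon^{-k-1}/M)$ cube tests.

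*Proof.* See Appendix B.3.

### 4.4 Elimination with delayed feedback

**Algorithm 1.** Set $\varepsilon_*=\max\{T^{-1/2},(MT)^{-1/(k+1)}\}$, and let $\mathcal E$ contain all candidates. For $\varepsilon=\frac12,\frac14,\dots$, repeat the following steps until the horizon is reached.

1. Run an $\varepsilon$-design for $\mathcal E$. Use Lemma 4.2 if $M<m+2k$, and Lemma 4.3 otherwise.
2. Announce a fixed menu for $\ell$ rounds and ignore the responses.
3. Delete every $\Pi$ with $\hat J(\Pi)<\max_{\mathcal E}\hat J-2\varepsilon$.
4. If $\varepsilon\le\varepsilon_*$, announce one surviving candidate in all remaining rounds.

**Theorem 4.1.** Suppose Assumption 2.1 holds, $M\ge m+1$ and $\gamma\le\bar\gamma$. Against every optimal agent strategy, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le\tilde O\big(\sqrt T+T(MT)^{-1/(d-1)}\big).$$

*Proof.* See Appendix B.4.

## 5 Conclusion

Two reports may suffice to implement the optimal mechanism while polynomially many are needed to learn it at the square-root rate. We have determined the tradeoff whenever at least one report is spare. Three questions remain outside our results.

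- **No spare report.** For $M=m$ we prove only the lower bound needed for the separation.
- **Arbitrary type distributions.** Both designs use the density bound to control variance and approximation error.
- **Computation.** Algorithm 1 enumerates its candidates, and we have not tried to make it efficient in $d$ or $m$.

## Appendix A Proofs for the regret lower bound

### A.1 Proof of Lemma 3.1

Adding the optimality inequalities of two types gives
$$\langle v-v',\Pi(v)-\Pi(v')\rangle\ge0.\tag{A.1}$$
Hence $s\mapsto\Pi(v(y,s))_d$ is nondecreasing. Its Stieltjes measure $\nu_y$ has mass at most one. Integration by parts yields
$$\Gamma_\Psi(\Pi)=\int_Y\int\Psi(y,s)\,\nu_y(ds)\,dy.$$
Both bounds follow, since $\sup\Psi\ge0$. For the menu $(e_d,\lambda_z)$, the measure $\nu_y$ is the unit mass at $\tau_z(y)$. ∎

### A.2 Proof of Lemma 3.2

Extend $F$ by zero and put $\varphi=\Phi'$. Let $\hat F$ be the Fourier transform of $F$, and let $\tilde F(y,\omega)$ be its transform in $s$ alone. The function $\hat\varphi$ is bounded and vanishes to order at least $k+2$ at zero. Therefore
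$$|\hat\varphi(\omega)|^2\le C|\omega|^{k-1}\min\{1,\omega^2\}.$$

For fixed $a$, the Fourier transform of $b\mapsto R_{(a,b),h}(F)$ is $h\,\hat\varphi(-h\omega)\hat F(-\omega a,\omega)$. Apply Plancherel in $b$, change variables from $a$ to $-\omega a$, and apply Plancherel in $y$. This gives
$$\begin{aligned}\int R_{z,h}(F)^2dz&=C\iint h^2|\hat\varphi(h\omega)|^2|\omega|^{1-k}|\tilde F(y,\omega)|^2\,dy\,d\omega\\&\le Ch^{k+1}\iint\min\{1,h^2\omega^2\}\,|\tilde F(y,\omega)|^2\,dy\,d\omega.\end{aligned}$$
Bounding the minimum by one proves the first claim.

If $F$ is the indicator of a convex set, each fiber is an interval, so $|\tilde F(y,\omega)|\le2/|\omega|$. The second claim follows from $\int4\omega^{-2}\min\{1,h^2\omega^2\}\,d\omega=16h$. ∎

### A.3 Proof of Lemma 3.3

**The lotteries.** Choose distinct $t_1,\dots,t_{m-3}\in(0,\frac1{20}]$, and set
$$q_i=t_ie_1+t_i^2e_2+\tfrac12(1-t_i-t_i^2)(e_{d-1}+e_d),\qquad\mathcal R=\{e_d,e_{d-1},q_1,\dots,q_{m-3}\}.$$
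Every core type satisfies
$$\langle v,e_d-e_{d-1}\rangle\ge\tfrac12,\qquad\langle v,e_d-q_i\rangle\ge\tfrac14\big(1-7(t_i+t_i^2)\big)>\tfrac18.\tag{A.2}$$

**The types.** Put $w_0^\pm=\pm(e_d-e_{d-1})$, and for $i\ge1$ put
$$w_i^\pm=2t_ie_1-e_2\pm t_i^2(e_d-e_{d-1}).$$
Then $\langle w_i^\pm,q_j\rangle=t_i^2-(t_i-t_j)^2$. Also $\langle w_i^\pm,\lambda_z\rangle<t_i^2$, because $(\lambda_z)_2\ge(\lambda_z)_1/2>0$. The favorite lotteries in $\mathcal R\cup\{\lambda_z:z\in Z_0\}$ are therefore exactly these:

| Type | $w_0^+$ | $w_0^-$ | $w_i^+$ | $w_i^-$ |
|---|---|---|---|---|
| Favorites | $e_d$ | $e_{d-1}$ | $q_i,\ e_d$ | $q_i,\ e_{d-1}$ |

Let the anchor types be uniform on a union of small balls in $\mathbb R^d$ around these vectors. By compactness of $Z_0$, the radius can be chosen so that only the listed lotteries are favorites within each ball. The balls stay away from $\mathbb R\mathbf 1$, so Assumption 2.1 holds.

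**The rewards.** For $q\in\mathcal R$, let $A_q$ be the set of anchor types with favorite $q$. It has positive probability. Let $\mu_q$ be its conditional mean. Put $g_q=q$ if $q\in\{e_d,e_{d-1}\}$, and $g_q=0$ otherwise. For $v\in A_q$, set
$$u_v=\tfrac12\mathbf 1+\tfrac1{20}(\mu_q-v+g_q)\in[\tfrac14,\tfrac34]^d.$$
If $v,v'$ are independent draws from $A_q$, the conditional expected reward on $A_q$ equals
$$\tfrac12-\tfrac1{40}\mathbb E\langle v-v',\Pi(v)-\Pi(v')\rangle+\tfrac1{20}\mathbb E\langle g_q,\Pi(v)\rangle.$$
By (A.1), the menu $\mathcal R\cup\{\lambda_z\}$ maximizes each term for every $q$. Together with (A.2), this proves part 1.

**Rigidity.** Consider any maximizing menu. Ties between distinct rows have probability zero, so (A.1) is almost surely strict when $\Pi(v)\ne\Pi(v')$. Hence $\Pi(v)$ is almost surely constant on each $A_q$. The last term forces this constant to be $q$ when $q\in\{e_d,e_{d-1}\}$.

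Let $q_i'$ be the constant on $A_{q_i}$. Near $w_i^+$, the form $\langle v,q_i'-e_d\rangle$ is nonnegative on one side of the hyperplane $(q_i-e_d)^\perp$ and nonpositive on the other. It therefore vanishes on that hyperplane. So $q_i'$ lies on the line through $e_d$ and $q_i$. The same argument at $w_i^-$ puts it on the line through $e_{d-1}$ and $q_i$. These lines are distinct, so $q_i'=q_i$.

Thus every maximizing menu contains $\mathcal R$. The expected reward is continuous on the compact set $\Delta^m$, by Lemma C.1. Hence, for some $c_1>0$, every menu within $c_1$ of the maximum has a separate row within $\ell_1$-distance $1/20$ of each member of $\mathcal R$. By (A.2), a core type can choose only the row near $e_d$ or the one remaining row. ∎

### A.4 Proof of Theorem 3.2

Let $\beta\in\{\frac12,1\}$ be the probability of a core type. By Lemmas 3.1 and 3.3, every potential with a plateau gives $u_m=u_*$. This value is a constant plus $\beta|Y|\sup\Psi$. In Case A it is attained with two rows.

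**Lemma A.1.** Fix an algorithm and a potential $\Psi$ with plateau $(Z,\rho)$. There are $c_2,c_3>0$, depending on the plateau, such that the following holds for all large $T$, with $h=c_2r_T/T$. Some potential
$$\Psi'\in\{\Psi\}\cup\{\Psi+\Psi_{z,h}:z\in Z\}$$
has a plateau and gives $\mathrm{Regret}(T)\ge c_3r_T$.

*Proof.* Take $T$ large enough that $h<\rho$. The ridge is supported where $\Psi$ equals its maximum. Hence $\Psi+\Psi_{z,h}$ is a potential, with maximum $\sup\Psi+h\Phi(0)$. It has the plateau $(Z',c_0h)$ for any cube $Z'\subseteq Z$ of positive volume within $\ell_1$-distance $c_0h$ of $z$.

Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the principal's history under $\Psi$ and $\Psi+\Psi_{z,h}$. Write $\mathrm{avg}$ for the uniform average over $z\in Z$. Constants $C_Z$ may depend on $Z$.

*Step 1: information in one round.* Fix a menu. Let $K_j\subseteq K$ be the convex set of core types reporting $j$. Let $p_j\ge\beta|K_j|$ be the total probability of that report.

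The law of the report and the principal's action is the same in both instances. Given report $j$, the mean reward changes only for action $d$, and the change is $-\beta R_{z,h}(\mathbf 1_{K_j\cap B})/p_j$. Bernoulli laws with means in $[\frac14,\frac34]$ have divergence at most six times the squared difference of their means. The divergence in this round is therefore at most
$$6\sum_{j:\,|K_j|>0}\frac{R_{z,h}(\mathbf 1_{K_j\cap B})^2}{|K_j|}.\tag{A.3}$$
By the first bound of Lemma 3.2, its average is at most $C_ZMh^{k+1}$.

Suppose now that core types use at most two rows. Then each $K_j$ is cut out of $K$ by one affine inequality. If $q\in K_j\cap B$ and $w\in B$, both $q+w$ and $q-w$ lie in $K$, and at least one lies in $K_j$. So $|K_j|\ge|B|/2$ whenever $K_j$ meets $B$. By the second bound of Lemma 3.2, the average of (A.3) is then at most $C_Zh^{k+2}$.

*Step 2: total information.* In Case A, the chain rule gives
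$$\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le C_ZTMh^{k+1}=C_Zc_2^{k+1}.$$

In Case B, we may assume the regret under $\Psi$ is at most $Th$, since otherwise $\Psi'=\Psi$ works. The losses on core and anchor types are both nonnegative. By Lemma 3.3, the $\mathbb P_0$-expected number of rounds in which core types use more than two rows is at most $2Th/c_1$. For $m=2$ there are no such rounds. Hence
$$\mathrm{avg}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le C_ZTh^{k+2}=C_Zc_2^{k+2}.$$

In either case, choose $c_2$ to make the bound at most $1/8$. Pinsker's inequality then gives $\mathrm{avg}\,\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le1/4$.

*Step 3: regret.* Write $\Gamma_z=\Gamma_{\Psi_{z,h}}$ and $g=|Y|h\Phi(0)$. Lemma 3.1 gives $|\Gamma_z|\le g$. Apply Lemma 3.2 to $F=\mathbf 1_B\,\Pi(v(\cdot))_d$. For every menu and all large $T$,
$$\mathrm{avg}\,|\Gamma_z(\Pi)|\le C_Zh^{(k+1)/2}\le g/4,$$
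where we use $k\ge2$.

The ridge raises the benchmark by $\beta g$, and raises the value of $\Pi$ by $\beta\Gamma_z(\Pi)$. No menu exceeds the benchmark under $\Psi$. If $\Pi^t$ denotes the menu of round $t$, the regret under $\mathbb P_z$ is therefore at least
$$\beta\Big(Tg-\mathbb E_z\sum_t\Gamma_z(\Pi^t)\Big)\ge\beta\Big(Tg-\mathbb E_0\sum_t\Gamma_z(\Pi^t)-2Tg\,\mathrm{TV}(\mathbb P_0,\mathbb P_z)\Big).$$
Its average is at least $\beta Tg/4$. This proves the lemma. ∎

**Part 1.** Apply Lemma A.1 to the zero potential.

**Part 2.** Starting from zero, apply Lemma A.1 repeatedly. This produces potentials $\Psi_i$, horizons $T_i$ and widths $h_i$. Since $\alpha_T\to0$ and $r_T/T\to0$, we can choose each $T_i$ so large that:

- the regret under $\Psi_i$ at horizon $T_i$ is at least $2b_i$, where $b_i=\alpha_{T_i}r_{T_i}$;
- $2h_i\le2^{-i}\min\{1,b_j/(2T_j^2)\}$ for every $j<i$.

Step $i$ changes the mean rewards on a set of types of probability at most $2h_i$. The mean rewards therefore converge almost surely. The limit instance differs from instance $i$ on a set of probability at most $b_i/(2T_i^2)$.

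By coupling, the expected total reward over $T_i$ rounds changes by at most $b_i/2$. So does $T_iu_m$. Hence the limit instance has regret at least $b_i$ at every $T_i$. Menu values converge uniformly over all menus, so $u_m=u_*$ persists, as does $u_2=u_*$ in Case A.

**Part 3.** Draw $N$ independent types from the instance of part 1, and give them equal probability. Almost surely their normalized vectors are distinct and not antipodal. Evaluating the original optimal menu shows that the expected benchmark does not decrease.

Over this random draw, the types in the $T$ rounds are independent samples from the original distribution unless an index repeats. A repeat has probability at most $T^2/N\le1/T$. The expected regret thus falls by at most one, and some draw attains the claimed bound. ∎

## Appendix B Proofs for the regret upper bound

We use the median-of-means estimator. From $C\lceil s^2/\delta^2\rceil\log(1/\alpha)$ independent copies of a variable with second moment at most $s^2$, it estimates the mean within $\delta$ with probability at least $1-\alpha$. Each design estimates at most $T^C$ means, so a factor $C\log T$ suffices for the union bound.

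In Appendices B.2 and B.3, let $\delta$ be the largest power of two not exceeding $\varepsilon/(\log T)^m$. For large $T$ we have $\delta\ge1/T$.

### B.1 Proof of Lemma 4.1

At either decision in round $t$, the agent could switch to myopic play through round $t+\ell$. This leaves those menus unchanged and maximizes his expected reward in each of those rounds. His discounted loss afterwards is at most
$$\eta=2\bar\gamma^{\ell+1}/(1-\bar\gamma),$$
which decays faster than every power of $T$. His action and his report are therefore $\eta$-optimal for round $t$. Since $\eta<\kappa$, he takes his best action. His report is $\eta/\kappa$-optimal for $\bar v_\theta$.

The original rows are at least $1/T$ apart. By (2.1), their values for $\bar v_\theta$ differ pairwise by more than $2T^{-4}$, except with probability $CT^{-3}$. The new rows are at least $T^{-6}$ apart. Their values differ pairwise by more than $\eta/\kappa$, except with probability $CT^{2d+6}\eta/\kappa\le T^{-3}$.

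Outside these events the report agrees with the ideal response. The selected lottery is within $CT^{-4}$ of $\Pi(\bar v_\theta)$ in total variation, so the actions and rewards can be coupled as well. ∎

### B.2 Proof of Lemma 4.2

**Step 1: decomposing a cell.** Put $p=m-1$ and $D=p(k+1)$. Define
$$\chi(t)=(1-e^{-t})^{D+1}\mathbf 1\{t>0\},\qquad\psi(t)=\chi(t)-\chi(t/2).$$
Both functions are $C^D$. The derivatives of $\chi$ of orders $0,\dots,D$ are bounded, and those of $\psi$ are at most $Ce^{-|t|/2}$ in absolute value.

Write a cell of a candidate as $\mathcal C_j=\{v:\langle n_i,v\rangle>0,\ i\le p\}$, with unit normals $n_i$. By (2.1) applied to $\sigma$, its indicator is within $C\delta$ of $\prod_i\chi(\langle n_i,v\rangle/\delta)$ in $L^1(\sigma)$. Expand this product using
$$\chi(t/\delta)=\chi(t)+\sum_{l=1}^{\log_2(1/\delta)}\psi(2^lt).$$
We obtain at most $C(\log T)^p$ terms of the form $F_I(Av)$, where $I\subseteq[p]$ and
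$$F_I(t)=\prod_{i\in I}\psi(t_i)\prod_{i\notin I}\chi(t_i).$$
The matrix $A\in\mathbb R^{p\times(k+1)}$ has rows $2^{l_i}n_i$, with $l_i=0$ for $i\notin I$.

Call the vector-valued function $F_I(Av)\Pi_j$ a *piece* of $\Pi$. Its *value* is $\mathbb E[F_I(A\bar v_\theta)\langle u_\theta,\Pi_j\rangle]$. Taking the value is a linear functional of norm at most $C$ on $L^1(\sigma;\mathbb R^d)$. The values of the pieces of $\Pi$ sum to $J(\Pi)$ up to an error $C\delta$.

**Step 2: the size of a piece.** Put $G_A=(\mathrm{Id}+A^\top A)^{1/2}$, so that $|G_Av|=|(v,Av)|$. Suppose the rows of $A$ outside $I$ have norm at most one. Then, for $v\in S$,
$$|G_Av|\le1+p+\sum_{i\in I}|(Av)_i|,\qquad|\partial^\alpha F_I(Av)|\le Ce^{-|G_Av|/2}\quad(|\alpha|\le D).\tag{B.1}$$
Computing the volume of the ellipsoid $\{|G_Av|\le1\}$ in polar coordinates gives $\int_S|G_Av|^{-k-1}d\sigma=1/\det G_A$. Consequently, for fixed $r\ge0$ and $c>0$,
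$$\int_S|G_Av|^re^{-c|G_Av|}\,d\sigma\le C/\det G_A.\tag{B.2}$$

Pieces with $\det G_A\ge1/\delta$ thus have value at most $C\delta$ in absolute value, and we estimate them by zero. Group all other pieces of members of $\mathcal E$ by $I$ and by the power of two $\Lambda\in[1,1/\delta)$ with $\det G_A\in[\Lambda,2\Lambda)$. Fix one group.

**Step 3: measuring a piece.** The function $F_I(Av)$ vanishes outside $\mathcal C_j$. On the positive orthant, the binomial theorem gives
$$F_I(t)=\sum_{\nu\in\mathcal N}c_\nu e^{-\langle\nu,t\rangle},$$
where $|\mathcal N|\le C$, $|c_\nu|\le C$ and $\nu\ge0$. The constant term of $\psi$ cancels, so $\nu_i\ge\frac12$ for $i\in I$.

Draw $\nu$ uniformly from $\mathcal N$, and run the Laplace test on row $j$ of $\Pi$ with $w=A^\top\nu$. Set
$$X=2|\mathcal N|\,c_\nu\,U\,\mathbf 1\{\zeta_2\text{ is selected}\}.$$
By (4.1), $\mathbb EX$ is the value of the piece. By (B.1) and (B.2), $\mathbb EX^2\le C/\Lambda$. Therefore
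$$C\Lambda^{-1}\delta^{-2}\log T\tag{B.3}$$
tests estimate this value within $\delta$.

**Step 4: covering the group.** For $\varrho\le\frac12$, define
$$\mathcal B(A,\varrho)=\{A':\|(A'-A)G_A^{-1}\|_F\le\varrho\}.$$
This set has volume $c\varrho^D(\det G_A)^p$. Every $A'$ in it satisfies, for all $v$,
$$|(A'-A)v|\le\varrho|G_Av|,\qquad(1-\varrho)|G_Av|\le|G_{A'}v|\le(1+\varrho)|G_Av|.\tag{B.4}$$
In particular, $\det G_{A'}$ and $\det G_A$ are comparable.

If $\mathcal B(A,\varrho/4)$ meets $\mathcal B(A',\varrho/4)$, then (B.4) gives $\|G_{A'}G_A^{-1}\|_{\rm op}\le3$. The triangle inequality then gives $A'\in\mathcal B(A,\varrho)$. Choose a maximal disjoint family of sets $\mathcal B(A,\varrho/4)$ centered at matrices of the group, and let $N$ be its size. The corresponding sets $\mathcal B(A,\varrho)$ cover the group.

To bound $N$, we claim that
$$\int_{\|A\|_F\le C/\delta}(\det G_A)^{-(p+k)}\,dA\le C\log T.\tag{B.5}$$
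For positive definite $\Sigma$ and $r>k+1$, the matrix determinant lemma and the substitution $a=\Sigma^{1/2}a'$ give
$$\int_{\mathbb R^{k+1}}\det(\Sigma+aa^\top)^{-r/2}da=C_r(\det\Sigma)^{-(r-1)/2}.$$
Integrate out $p-1$ rows in turn, using $r=p+k,\dots,k+2$. What remains is a constant times $\int_{|a|\le C/\delta}(1+|a|^2)^{-(k+1)/2}da\le C\log T$. This proves (B.5).

Each of the $N$ disjoint sets lies in the domain of (B.5) and contributes at least $c\varrho^D\Lambda^{-k}$ to the integral. Taking $\varrho=\frac12(\delta\Lambda)^{1/D}$, we get
$$N\le C\delta^{-1}\Lambda^{k-1}\log T.\tag{B.6}$$

**Step 5: sharing measurements.** Assign each piece of the group to one covering set $\mathcal B(A_0,\varrho)$. Expand $F_I(Av)$ in $A$ around $A_0$, through degree $D-1$. Both (B.1) and (B.4) apply along the segment from $A_0$ to $A$. The remainder is therefore at most
$$C\varrho^D|G_{A_0}v|^De^{-|G_{A_0}v|/4}.$$
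By (B.2), its $L^1$ norm is at most $C\varrho^D/\Lambda\le C\delta$.

The Taylor approximation is a polynomial of bounded degree in the entries of $A$, with fixed functions of $v$ as coefficients. After multiplication by their rows $\Pi_j$, the approximations assigned to this covering set span a space of dimension at most $C$.

Choose among these approximations a basis of maximal absolute determinant. By Cramer's rule, each approximation is a combination of the basis with coefficients in $[-1,1]$. Measure only the pieces corresponding to the basis, as in Step 3. The same combinations estimate the values of all assigned pieces within $C\delta$.

**Step 6: accounting.** By (B.3) and (B.6), one group takes at most
$$C\Lambda^{k-2}\delta^{-3}(\log T)^2\le C\delta^{-k-1}(\log T)^2$$
tests, since $k\ge2$ and $\Lambda\le1/\delta$. There are at most $C\log T$ groups. Every test refines a member of $\mathcal E$, and the list depends on no responses. Summing over pieces estimates each $J(\Pi)$ within $C\delta(\log T)^{m-1}\le\varepsilon$. ∎

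### B.3 Proof of Lemma 4.3

Divide each facet of $[-1,1]^{k+1}$ into open dyadic cubes of sides $h=1,\frac12,\dots,\delta$. Identify each cube with its radial projection to $S$. At side $h$ there are $O(h^{-k})$ cubes, each of probability at most $Ch^k$.

Let $\mathcal W_h(\Pi)$ contain the cubes of side $h$ that lie in a cell of $\Pi$ and whose parent, if there is one, does not. A cube that lies in no cell meets one of the hyperplanes $(\Pi_i-\Pi_j)^\perp$. Each such hyperplane meets $O(h^{1-k})$ cubes of side $h$. Hence $|\mathcal W_h(\Pi)|\le Ch^{1-k}$. Over all $h$, these cubes are disjoint and cover all but probability $C\delta$.

Fix $h$. For $Q\in\mathcal W_h(\Pi)$, let $\pi_\Pi(Q,x)$ be the probability of action $x$ in the row chosen on $Q$. For all other $Q$, set it to zero. Define
$$J_h(\Pi)=\sum_{Q,x}\pi_\Pi(Q,x)\,\mathbb E\big[u_\theta(x)\mathbf 1\{\bar v_\theta\in Q\}\big].$$
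Then $|J(\Pi)-\sum_hJ_h(\Pi)|\le C\delta$.

For a distribution $\mu$ on $\mathcal E$, put $\bar\pi=\mathbb E_{\Pi\sim\mu}\pi_\Pi$. Restrict attention to pairs $(Q,x)$ on which some $\pi_\Pi$ is positive, and choose $\mu$ to maximize $\sum_{Q,x}\log\bar\pi(Q,x)$. The first-order condition in the direction of any $\Pi\in\mathcal E$ gives
$$\sum_{Q,x}\frac{\pi_\Pi(Q,x)}{\bar\pi(Q,x)}\le Ch^{-k}.\tag{B.7}$$

Let $n=\lfloor(M-m+1)/(2k+1)\rfloor\ge cM$. Split each $\mathcal W_h(\Pi)$ into the same number $g\le C(1+h^{1-k}/M)$ of possibly empty groups. Each group has at most $n$ cubes, all in one cell and on one facet.

Draw a menu from $\mu$, choose one of its groups uniformly, and run the cube test. An empty group leaves the menu unchanged. If the type is found in a tested cube $Q$ and the action is $x$, set
$$X(\Pi)=g\,U\,\pi_\Pi(Q,x)/\bar\pi(Q,x)\qquad(\Pi\in\mathcal E).$$
Otherwise set $X(\Pi)=0$.

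Given a type in $Q$, the probability that $Q$ is tested and $x$ is played equals $\bar\pi(Q,x)/g$. Thus $\mathbb EX(\Pi)=J_h(\Pi)$. By (B.7),
$$\mathbb EX(\Pi)^2\le Cgh^k\sum_{Q,x}\frac{\pi_\Pi(Q,x)}{\bar\pi(Q,x)}\le Cg.$$
So $Cg\delta^{-2}\log T$ tests estimate every $J_h(\Pi)$ within $\delta$. Summing over the $O(\log T)$ values of $h$ gives error at most $C\delta\log T\le\varepsilon$, with the stated number of tests. ∎

### B.4 Proof of Theorem 4.1

When $M<m+2k$, the number $M$ is bounded. Hence in both cases the phase with accuracy $\varepsilon$ uses
$$n(\varepsilon)=\tilde O(\varepsilon^{-2}+\varepsilon^{-k-1}/M)$$
tests. Each list is drawn in advance and followed by $\ell$ fixed menus, so Lemma 4.1 applies to every test. It also applies in the final stage, with the trivial refinement.

With probability at least $1-1/T$, all these responses are ideal and all estimates are accurate. While the estimates are accurate, the best candidate survives. Every survivor of phase $\varepsilon$ is within $4\varepsilon$ of it, so every menu tested in phase $\varepsilon$ is within $8\varepsilon$. By Lemma C.1, the best candidate has value at least $u_m-C/T$.

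Summing the conditional expected losses, including the delay rounds and the failure event, gives
$$\mathrm{Regret}(T)\le\sum_{\varepsilon>\varepsilon_*/2}8\varepsilon\,n(\varepsilon)+4T\varepsilon_*+C\ell\log T=\tilde O\big(\varepsilon_*^{-1}+\varepsilon_*^{-k}/M+T\varepsilon_*\big).$$
By the definition of $\varepsilon_*$, both $\varepsilon_*^{-1}$ and $\varepsilon_*^{-k}/M$ are at most $T\varepsilon_*$. Since $k+1=d-1$, the theorem follows. ∎

## Appendix C Supporting lemma

**Lemma C.1.** Under Assumption 2.1, if $\Pi,\Pi'\in\Delta^m$ satisfy $|\Pi_j-\Pi_j'|\le\eta$ for every $j$, then $|J(\Pi)-J(\Pi')|\le C\eta$.

*Proof.* Suppose $v\in S$ selects index $i$ in $\Pi$ and index $j$ in $\Pi'$. Then
$$0\le\langle v,\Pi_i-\Pi_j\rangle\le2\eta,\qquad|\Pi(v)-\Pi'(v)|\le\eta+|\Pi_i-\Pi_j|.$$
If $\Pi_i\ne\Pi_j$, the first event has probability at most $C\eta/|\Pi_i-\Pi_j|$, by (2.1). Summing over pairs gives $\mathbb E|\Pi(\bar v_\theta)-\Pi'(\bar v_\theta)|\le C\eta$. The claim follows because $|u_\theta|\le\sqrt d$. ∎
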